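# Fixed-Length Adaptive Questioning: The Shortest Test, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adaptively chosen questions are needed to place a candidate in one of $J+1$ grades when the length of the test is fixed in advance. The probability of misplacing the candidate relative to a threshold at distance $\epsilon$ or more must be at most $\delta$. For the logistic response function the minimal length is
$$\log_2J+\frac{\log(1/\delta)-\frac q2\log\log(1/\delta)}{\log\cosh(\epsilon/2)}+O(1),\qquad \frac1q=1-\Big(\coth\frac\epsilon2-\frac2\epsilon\Big)^2,$$
uniformly in $\delta$, in $J$ and in the positions of the thresholds. Grading therefore costs one noiseless binary search plus one optimal pass/fail test. A formula of the same form holds for every smooth, strictly log-concave response model with a nondegenerate Chernoff optimum. Without nondegeneracy, the two leading terms remain exact. For logistic abilities in any dimension we also find the minimax error exponent of a reported score. An averaged staircase attains it, while the usual maximum likelihood plug-in rules fall short already in dimension one.

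## 1 Introduction

**Problem overview:** Bassamboo, Deep, Juneja and Zeevi [4] study an evaluator who chooses question difficulties adaptively in order to grade a candidate of unknown ability $p$. They show that the best sequential test asks $(m^*+o(1))\log(1/\delta)$ questions on average. For logistic responses they find that one ability-specific difficulty level suffices.

The length of their test is random and unbounded. Its mean diverges as $p$ approaches a threshold, and the analysis treats the grading scale as fixed. Many examinations, however, must announce their length beforehand. We ask how long such an examination has to be.

A fixed length changes the problem. A sequential test that is misled by a lucky start can ask more questions, and rare delays barely affect its mean length. A fixed-length test must cope, within its budget, with runs of luck whose probability is as small as $\delta$. Locating the relevant threshold that reliably in a separate stage would take order $\log(1/\delta)$ questions. It is therefore unclear whether even the pass/fail error exponent survives when there are three grades. When the noise does not depend on the question, Berlekamp's bound [5] shows that it does not.

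**Main contributions.** Let $C$ be the largest Chernoff information that a single question provides between two abilities $2\epsilon$ apart, and let $L=\log(1/\delta)$. Theorems 2.5 and 3.3 show that the minimal length is
$$N(\delta)=\log_2J+\frac{L-\frac q2\log L}{C}+O(1).\tag{1}$$
Here $q\ge1$ is explicit, and the remainder is bounded by a constant that depends only on the response function and on $\epsilon$.

Formula (1) requires log-concavity and a nondegeneracy condition, which we verify for the logistic model at every $\epsilon$. Under log-concavity alone, which also covers the probit and complementary log-log models, we prove $N(\delta)=\log_2J+L/C+O(\sqrt L)$.

The main new step is a rule that finds the relevant threshold while it is testing that threshold. We weight each response path by its Chernoff bound. Paths on which the rule is still attending to the wrong place at time $t$ then have total weight $O(e^{-(C+c_0)t})$ with $c_0>0$. This strict gain over $C$ makes the cost of all recovery bounded.

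Section 4 adds three conclusions for the logistic model:

- Repeating the best single level loses order $\log L$ questions.
- One staircase attains the optimal exponent for all tolerances at once, and the construction extends to multidimensional abilities.
- Maximum likelihood plug-in testing has a strictly smaller exponent.

We do not treat response functions with a guessing floor, and we have not optimized the constant in (1).

**Organization of the paper.** Earlier work is reviewed next. Section 2 gives the lower bound, Section 3 the matching algorithm, and Section 4 the logistic results. All proofs are in the appendices.

**Related literature.** The closest work is [4], which belongs to the sequential design theory begun by Chernoff [9]. In psychometrics, [3] studies sequential mastery tests with one cut score, and [8] proves consistency and asymptotic normality for maximum information designs.

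With a fixed sample size and two simple hypotheses, adaptivity does not improve the Chernoff exponent [14, 18]. For more hypotheses, [18] gives bounds that need not match. The difficulty of exact exponents in fixed-budget identification is discussed in [11, 17].

For unknown monotone means, Cheshire, Ménard and Carpentier [10] show that fixed-budget thresholding is as hard as a one-armed problem, up to a factor of 48 in the exponent. In noisy binary search [6, 16], Gretta and Price [13] obtain the sharp coefficient of $\log J$ for unknown monotone probabilities, with an unspecified coefficient of $\log(1/\delta)$. These are nonparametric models. Like [4], we take the response function to be known. In that setting we know of no earlier determination of even the coefficient $1/C$ for general grading scales.

The algorithm uses multiplicative weights, as do [6, 16]. Its small learning rate is suggested by the constant regret of exp-concave prediction [7]. Deciding by the likelihoods at $u\pm\epsilon$ is classical; see [15]. Theorem 4.2 combines the up-and-down method [12], iterate averaging [19], the regret bound of [20] and Bahadur's change of measure [1].

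## 2 Lower bounds for fixed-length $\delta$-correct algorithms

Given the past, a question at level $x\in\mathbb R$ is answered correctly with probability $h(x,p)=F(p-x)$. Write $f_1=F$ and $f_0=1-F$. The following assumption holds throughout.

**Assumption 2.1.** $F:\mathbb R\to(0,1)$ is infinitely differentiable, $F'>0$, and $(\log f_b)''<0$ for $b=0,1$.

By concavity, both tails of $F$ decay at least exponentially. The family $g(p)/(g(p)+k(x))$ of [4] is the logistic case on the scales $\log g$ and $\log k$.

Fix a tolerance $\epsilon>0$ and thresholds $u_1<\dots<u_J$ with $u_{i+1}-u_i\ge2\epsilon$. The grade of $p$ is $g(p)=\#\{i:u_i\le p\}$. Some tolerance is necessary, because no bounded test separates arbitrarily close abilities.

**Definition 2.2.** A report $\hat g$ is an *error at $p$* if, for some $i$, either $p\le u_i-\epsilon$ and $\hat g\ge i$, or $p\ge u_i+\epsilon$ and $\hat g<i$. An adaptive, possibly randomized algorithm is *$\delta$-correct* if its error probability is at most $\delta$ at every $p\in\mathbb R$. Let $N(\delta)$ be the least $n$ for which some $\delta$-correct algorithm always asks at most $n$ questions.

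The letter $K$ denotes positive constants that depend only on $F$ and $\epsilon$ and may change from line to line.

### 2.1 Two known abilities

For $\lambda\in[0,1]$ and an offset $z=u-x$, define
$$w_b(\lambda,z)=f_b(z-\epsilon)^\lambda f_b(z+\epsilon)^{1-\lambda},\qquad c(\lambda,z)=-\log\sum_bw_b(\lambda,z).$$
Let $y_b(\lambda,z)=e^{c(\lambda,z)}w_b(\lambda,z)$, which is a probability distribution on $b\in\{0,1\}$.

Put $V(z)=F(z+\epsilon)-F(z-\epsilon)$. Then $0\le c\le-\log(1-V(z))$, and the right side vanishes as $|z|\to\infty$. Hence $C=\max c>0$ is attained at some $(\lambda_*,z_*)$ with $0<\lambda_*<1$. Fix such a point and write $y_b=y_b(\lambda_*,z_*)$.

**Assumption 2.3 (used only where stated).** The maximizer is unique, and the Hessian of $c$ there is negative definite.

In that case we set, with derivatives taken at the maximizer,
$$q=\frac{c_{\lambda\lambda}c_{zz}}{c_{\lambda\lambda}c_{zz}-c_{\lambda z}^2}\ge1.$$

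For a pair $\pi=(\pi_-,\pi_+)$ of positive likelihoods, let $\pi^{z,b}=(\pi_-f_b(z-\epsilon),\pi_+f_b(z+\epsilon))$. The least weighted sum of the two error probabilities, using $m$ more questions with offsets in $Z$, satisfies
$$R_0^Z(\pi)=\min(\pi_-,\pi_+),\qquad R_m^Z(\pi)=\inf_{z\in Z}\sum_bR^Z_{m-1}(\pi^{z,b}).\tag{2}$$

**Proposition 2.4.** *Let $Z$ be a compact interval with $z_*$ in its interior, and let $W(\pi)=\pi_-^{\lambda_*}\pi_+^{1-\lambda_*}$. The following hold for all $m\ge0$ and all $\pi$.*

*(a) $R_m^Z(\pi)\le e^{-mC}W(\pi)$ and $R_m^{\mathbb R}(1,1)\ge e^{-mC-K\sqrt m}$.*

*(b) Under Assumption 2.3, with $K$ also allowed to depend on $Z$,*
$$R_m^Z(\pi)\le K(m+1)^{-q/2}e^{-mC}W(\pi),\qquad R_m^{\mathbb R}(1,1)\ge K^{-1}(m+1)^{-q/2}e^{-mC}.$$

### 2.2 Many grades

A question tree of depth about $\log_2J$ has too few nodes to be informative about every threshold. Some pass/fail problem is therefore still essentially untouched at that depth.

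**Theorem 2.5 (Lower bound).** *For all $J\ge1$, all thresholds as above and all $\delta<1/4$,*
$$N(\delta)\ge\log_2J+L/C-K\sqrt L.$$
*Under Assumption 2.3,*
$$N(\delta)\ge\log_2J+\frac{L-\frac q2\log L}{C}-K.$$

## 3 A $\delta$-correct algorithm that is optimal up to a constant

The algorithm first runs a binary search as though the answers were noiseless. It then keeps a weight on each threshold. The next lemma supplies the factors used to update the weights.

Let $a_b=\partial_z\log w_b(\lambda_*,z_*)$. Then $a_1>0>a_0$, and $\sum_by_ba_b=0$ because $c_z(\lambda_*,z_*)=0$.

**Lemma 3.1.** *There are $T\ge\epsilon$, $\eta\in(0,1]$ and $\nu,K_1>0$ with the following property. Let $\langle s\rangle$ denote $s$ clipped to $[-T,T]$, and put*
$$\chi_b(s)=1+\eta a_b\langle s\rangle-\nu\langle s\rangle^2.$$
*Then $\frac12\le\chi_b\le2$, and for all real $s$ and $\xi$,*
$$w_b(\lambda_*,z_*+s+\xi)\le e^{-C+K_1|\xi|}\,y_b\,\chi_b(s)^{1/\eta}.\tag{3}$$

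Set $\alpha=1/\eta$, $\kappa=\nu\epsilon^2$ and $r_0=\eta\kappa/2$. Since $\sum_by_b\chi_b(\epsilon)=1-\kappa$, we have $\kappa\le1/2$ and $r_0\le1/4$.

**Question selection rule:** For positive weights $\omega=(\omega_1,\dots,\omega_J)$, let
$$\Omega=\sum_j\omega_j,\qquad r=1-\max_j\omega_j/\Omega.$$
Choose a *center* $v$ as follows.

- If $r\le r_0$, let $i$ be the index of the largest weight and put $v=u_i$. We say that the algorithm is *locked on $i$*.
- If $r>r_0$, let $v$ be the smallest root in $[u_1,u_J]$ of $\sum_j\omega_j\langle u_j-v\rangle=0$. A root exists by continuity.

After response $b$, the weights become $\omega_j^b=\omega_j\chi_b(u_j-v)$. They are updated during a lock too, so a lock can be broken.

**Lemma 3.2.** *There are $\beta\in(0,1/2]$ and $c_0>0$, depending only on $F$ and $\epsilon$, such that $\Psi(\omega)=\Omega^\alpha r^\beta$ satisfies*
$$\sum_by_b\Psi(\omega^b)\le e^{-2c_0}\Psi(\omega)\quad\text{for all }\omega.$$

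Fix $Z=[z_*-c_0/K_1,\ z_*+c_0/K_1]$. During a lock, the algorithm follows the optimal two-point strategy with offsets in $Z$.

**Algorithm 1: Fixed-length adaptive questioning, with parameter $m$.**

1. Bisect $\{0,\dots,J\}$. To decide whether the grade is at least $j$, ask once at level $u_j-z_*$ and read a correct answer as yes. Call the result $j_0$.
2. Set $\omega_j=(1+|j-j_0|)^{-2}$. From now on, $\pi_i=(\pi_{i,-},\pi_{i,+})$ denotes the likelihoods, at $u_i-\epsilon$ and $u_i+\epsilon$, of the responses collected in Step 3.
3. For $t=1,\dots,m$:
   - Compute the center $v$.
   - If locked on $i$, choose $z\in Z$ attaining the infimum in (2) for $R^Z_{m-t+1}(\pi_i)$. Otherwise take $z=z_*$.
   - Ask at level $v-z$, and update the weights and likelihoods.
4. Report $\hat g=\#\{i:\pi_{i,+}\ge\pi_{i,-}\}$.

All levels lie within a bounded distance of $[u_1,u_J]$. One need not solve (2) exactly: the explicit offsets in the proof of Proposition 2.4 give the same guarantees.

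**Theorem 3.3 (Optimality of Algorithm 1).** *Let $\bar q=q$ if Assumption 2.3 holds, and $\bar q=0$ otherwise. Algorithm 1 asks at most $\log_2J+1+m$ questions. At every $p$, its error probability is at most*
$$K(m+1)^{-\bar q/2}e^{-mC}.$$
*Consequently, for all $\delta<1/4$,*
$$N(\delta)\le\log_2J+\frac{L-\frac{\bar q}2\log L}{C}+K.$$

Together with Theorem 2.5, this proves (1).

## 4 Structural insights

In this section $F$ is the logistic function $\sigma(z)=1/(1+e^{-z})$.

**Proposition 4.1.** *Assumption 2.3 holds for every $\epsilon>0$, with $(\lambda_*,z_*)=(\frac12,0)$ and*
$$C=\log\cosh\frac\epsilon2,\qquad q=\Big[1-\Big(\coth\frac\epsilon2-\frac2\epsilon\Big)^2\Big]^{-1}>1.$$

Repeating the level $u$ in a pass/fail test gives error of order $m^{-1/2}e^{-mC}$ by [2]. That single level is optimal to first order, in keeping with [4]. It nevertheless needs $\frac{q-1}{2C}\log L+O(1)$ more questions than the best test.

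### 4.1 Reporting a score

Algorithm 1 uses $\epsilon$ and the thresholds. Neither is needed to attain the optimal exponent. We prove this as part of a result for vector abilities.

Let $p\in\mathbb R^d$ with $\|p\|\le\bar p$. A question is a pair $(a,x)$, where $x\in\mathbb R$ and the loading $a$ lies in a compact subset $\mathcal A$ of the unit ball. Its success probability is $\sigma(a\cdot p-x)$. For a probability measure $\mu$ on $\mathcal A\times[0,1]$, define
$$\mathrm{kl}_y(t)=\log(1-y+ye^t)-yt,\qquad D_\mu(v)=\int\mathrm{kl}_y(a\cdot v)\,d\mu(a,y).$$
The function $D_\mu$ is convex and nonnegative, and $D_\mu(0)=0$.

Given pairs $(a_j,y_j)\in\mathcal A\times(0,1)$, $1\le j\le k$, the *averaged staircase* runs $M$ rounds and asks $n=kM$ questions. It starts from $v_1=0$. In round $t$ it asks, for each $j$, the question with loading $a_j$ whose success probability at ability $v_t$ is $y_j$. From the responses $I_{tj}$ it forms
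$$G_t=\frac1k\sum_j(I_{tj}-y_j)a_j.$$
It then projects $v_t+\bar pM^{-1/2}G_t$ onto the ball of radius $\bar p$ to obtain $v_{t+1}$. Its output is $\bar v=M^{-1}\sum_{t\le M}v_t$.

**Theorem 4.2.** *(a) If $\mu$ is the empirical measure of the pairs $(a_j,y_j)$, then for all $\|p\|\le\bar p$,*
$$E_p\exp\big(nD_\mu(p-\bar v)\big)\le\exp\big(\bar p\sqrt{kn}\big).$$

*(b) Let $B$ be a nonempty compact subset of $\{\|v\|\le r_B\}$, and suppose $\bar p\ge2r_B+1$. Let $e_n$ be the infimum, over all adaptive $n$-question procedures with a reported score $\hat p$, of $\sup_{\|p\|\le\bar p}P_p(p-\hat p\notin B)$. Then*
$$\lim_{n\to\infty}-\frac1n\log e_n=E(B):=\sup_{\mu,\ s\in\mathbb R^d}\ \inf_{v\notin s+B}D_\mu(v).$$

Take $d=k=1$, $a=1$ and $y=\frac12$. The staircase goes up one step after a correct answer and down one step after a wrong one. Part (a) gives
$$P_p(|\bar v-p|\ge\epsilon)\le e^{\bar p\sqrt n}\cosh(\epsilon/2)^{-n}\qquad\text{for all }\epsilon>0.$$
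On a bounded range of abilities, grading by $\bar v$ therefore attains the exponent $C$ for every tolerance and every grading scale simultaneously.

### 4.2 Plug-in rules lose in the exponent

Let $d=1$ and place a threshold at $0$. Let $\hat p_t$ be the maximum likelihood estimate in $[-\bar p,\bar p]$, where $\bar p>\epsilon$.

**Proposition 4.3.** *Suppose the first level is fixed and $X_{t+1}=\tilde x(\hat p_t)$, where $\tilde x$ is bounded and $\tilde x(v)=\tau v+O(v^2)$ near $0$ for some $\tau>0$. Then*
$$\limsup_{n\to\infty}-\frac1n\log P_{-\epsilon}(\hat p_n\ge0)<\log\cosh(\epsilon/2).$$

The maximum information rule has $\tau=1$. For the undiscretized rule of [4], only the nearest threshold is binding when $v$ is small. The formula for the maximizing level in that paper then gives
$$\tilde x(v)=v+\log\frac{1-(1+v)e^{-v}}{e^{-v}-1+v}=\frac23v+O(v^2).$$
Both rules are thus exponentially suboptimal when run for a fixed length and graded by $\hat p_n$. This does not affect the sequential result of [4].

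## Appendix A: Proofs of the main results

### Proof of Proposition 2.4

The upper bound in (a) follows by always choosing $z_*$ and using $\min(\pi_-,\pi_+)\le W(\pi)$. The other three bounds use a common potential.

**A one-step identity.** Let $\Lambda\subset[0,1]$ be a closed interval with $\lambda_*$ in its interior. Let $\varphi_1,\varphi_2,\dots$ be strictly concave, uniformly Lipschitz functions on $\Lambda$, each with maximum $C$ at $\lambda_*$. Put
$$H_m=\sum_{k\le m}\varphi_k,\qquad U_m(\pi)=\min_{\lambda\in\Lambda}\pi_-^\lambda\pi_+^{1-\lambda}e^{-H_m(\lambda)}.$$
Then $U_m(\pi)\le e^{-mC}W(\pi)$ and $U_m(1,1)=e^{-mC}$. Also $U_0(\pi)\ge\min(\pi_-,\pi_+)$, with equality when $\Lambda=[0,1]$.

Fix $m\ge1$ and $\pi$. Let $\lambda$ maximize
$$\Theta(\mu)=H_m(\mu)-\mu\log\pi_--(1-\mu)\log\pi_+$$
over $\Lambda$. Write $s=\lambda-\lambda_*$, $\xi=z-z_*$ and $\ell_b(z)=\log\big(f_b(z+\epsilon)/f_b(z-\epsilon)\big)$. Substitution gives
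$$A:=\frac{\sum_bU_{m-1}(\pi^{z,b})}{U_m(\pi)}=e^{\varphi_m(\lambda)-c(\lambda,z)}\sum_by_b(\lambda,z)e^{-\rho_b},\tag{4}$$
where
$$\rho_b=\max_{\mu\in\Lambda}\big[\Theta(\mu)-\Theta(\lambda)+(\mu-\lambda)\ell_b(z)-\varphi_m(\mu)+\varphi_m(\lambda)\big].\tag{5}$$

Suppose $H_m$ is $a$-strongly concave. Then $\Theta(\mu)-\Theta(\lambda)\le-\frac a2(\mu-\lambda)^2$. For $z$ in a fixed compact set, it follows that $0\le\rho_b\le K/a$ and that the maximizer in (5) is within $K/a$ of $\lambda$.

For arbitrary $z$ we have $U_{m-1}(\pi^{z,b})\ge\min_\pm f_b(z\pm\epsilon)\,U_{m-1}(\pi)$. Hence $A\ge(1-V(z))e^{\min\varphi_m}$. There is therefore a constant $z_1>|z_*|$ such that
$$A\ge1\quad\text{whenever }\min\varphi_m\ge C/2\text{ and }|z|\ge z_1.\tag{6}$$

**Lower bound in (a).** Take $\Lambda=[0,1]$ and $\varphi_k(\mu)=C-\frac C2k^{-1/2}(\mu-\lambda_*)^2$. Then $H_m$ is $C\sqrt m$-strongly concave. Since $c\le C$, (4) gives $\log A\ge-K/\sqrt m$ for $|z|\le z_1$. By (6), this holds for all $z$. Induction in (2) yields $R_m^{\mathbb R}\ge e^{-K\sqrt m}U_m$, which proves (a).

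**An expansion for (b).** Let $\Gamma(\lambda)=\max_zc(\lambda,z)$. This function is continuous, and it is less than $C$ except at $\lambda_*$.

Uniqueness, compactness and the implicit function theorem give $s_0>0$ such that, for $|\lambda-\lambda_*|\le s_0$, the maximum is attained at a unique smooth $z(\lambda)\in Z$. Moreover,
$$\Gamma''(\lambda_*)=-\gamma,\qquad \gamma=-c_{\lambda\lambda}+c_{\lambda z}^2/c_{zz}>0.$$
Shrink $s_0$ so that this interval lies in $(0,1)$ and $\Gamma''\le-\gamma/2$ on it. Differentiating $c$ at its maximizer gives $\sum_by_b\ell_b(z_*)=c_\lambda=0$, and then
$$\sum_by_b\ell_b(z_*)^2=-c_{\lambda\lambda}=q\gamma.\tag{7}$$

We shall take
$$\varphi_k(\mu)=\bar\Gamma(\mu)\pm\theta k^{-1/2}(\mu-\lambda_*)^2,$$
where $\theta>0$ and $\bar\Gamma$ is continuously differentiable, $4\theta$-strongly concave, and equal to $\Gamma$ near $\lambda_*$. We claim that, uniformly in $\pi$ and in $z$ in a compact set,
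$$\log\sum_by_b(\lambda,z)e^{-\rho_b}=-\frac q{2m}+O\Big(\frac{|s|+|\xi|}m+m^{-3/2}\Big).\tag{8}$$

The function $H_m$ is $2\theta m$-strongly concave, so $\rho_b=O(1/m)$. This already proves (8) if $m$ is bounded or $|s|$ is bounded away from zero.

In the remaining case $\lambda$ is interior, so $\Theta'(\lambda)=0$. Only points $\mu=\lambda+t/m$ with $|t|\le K$ matter in (5). On that range,
$$\Theta''(\mu)=-m\big(\gamma+O(|s|+m^{-1/2})\big),\qquad \varphi_m'(\mu)=O(|s|+1/m).$$
The bracket in (5) therefore equals
$$\frac1m\Big(t\ell_b(z_*)-\frac{\gamma t^2}2+O(|s|+|\xi|+m^{-1/2})\Big).$$
With $K$ large enough, the maximum of the main term over $|t|\le K$ is $\ell_b(z_*)^2/(2\gamma m)$. Now (8) follows from (7) and from $y_b(\lambda,z)=y_b+O(|s|+|\xi|)$.

**Upper bound in (b).** Take $\Lambda=[\lambda_*-s_0,\lambda_*+s_0]$, $\bar\Gamma=\Gamma$, $\theta=\gamma/8$ and the minus sign. Choose the offset $z=z(\lambda)$, so that $|\xi|\le K|s|$. By (4) and (8),
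$$\log A\le-\frac{\theta s^2}{\sqrt m}-\frac q{2m}+\frac{K|s|}m+Km^{-3/2}\le-\frac q{2m}+Km^{-3/2},$$
where the last step completes the square in $|s|$. Induction gives $R_m^Z\le K(m+1)^{-q/2}U_m$.

**Lower bound in (b).** Take $\Lambda=[0,1]$ and the plus sign. Let $\bar\Gamma=\Gamma$ on $|\mu-\lambda_*|\le s_1$, where $s_1<s_0$. Extend it in a continuously differentiable way, with second derivative $-4\theta$ outside this interval.

If $4\theta\le\gamma/2$, then $\bar\Gamma\ge\Gamma$ on $|\mu-\lambda_*|\le s_0$. Everywhere, $\bar\Gamma\ge C-O(s_1+\theta)$. For small $s_1$ and $\theta$ we thus have $\bar\Gamma\ge\max(\Gamma,C/2)$ on $[0,1]$.

For $|z|\le z_1$,
$$\varphi_m(\lambda)-c(\lambda,z)\ge m^{-1/2}\big[\Gamma(\lambda)-c(\lambda,z)+\theta s^2\big]\ge\frac{s^2+\xi^2}{K\sqrt m}.$$
To see the last inequality, note that the bracket is continuous on a compact set and vanishes only at $(\lambda_*,z_*)$. Near that point it is at least $(z-z(\lambda))^2/K+\theta s^2$.

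Combining this with (4) and (8), and completing squares, gives
$$\log A\ge-\frac q{2m}-Km^{-3/2}.$$
By (6), the same bound holds for $|z|>z_1$. Induction gives $R_m^{\mathbb R}\ge K^{-1}(m+1)^{-q/2}U_m$. $\Box$

### Proof of Theorem 2.5

Consider a $\delta$-correct algorithm. We may assume that it asks exactly $n$ questions. Condition on its internal randomization, and let
$$k=\min\{n,\ \max(\lfloor\log_2J\rfloor-1,0)\}.$$
The first $k$ questions form a tree with $2^k-1\le J/2$ question nodes.

Let $P_i^\pm$ be the law of the responses at ability $u_i\pm\epsilon$. Couple these two laws by using the same uniform random variable at each node. The first $k$ responses then differ with probability at most $\sum_xV(u_i-x)$, where the sum runs over the nodes and $x$ is the level asked there.

The intervals $(u_i-\epsilon,u_i+\epsilon)$ are disjoint, so $\sum_iV(u_i-x)\le1$ for every $x$. Hence the overlaps
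$$o_i=\sum_{\mathbf b\in\{0,1\}^k}\min\big(P_i^-(\mathbf b),P_i^+(\mathbf b)\big)$$
have average at least $1/2$ over $i$.

Applying (2) to the subtree below each prefix $\mathbf b$ gives
$$P_i^-(\hat g\ge i)+P_i^+(\hat g<i)\ge o_i\,R^{\mathbb R}_{n-k}(1,1).$$
Average over $i$ and over the randomization. With $m=n-k$, we obtain $R_m^{\mathbb R}(1,1)\le4\delta<1$. In particular $m\ge1$, so $k\ge\log_2J-2$.

Proposition 2.4(a) gives $mC+K\sqrt m\ge L-K$. Under Assumption 2.3, part (b) gives $mC+\frac q2\log(m+1)\ge L-K$. If $m\ge L/C$, both claims are immediate. Otherwise they follow from $\sqrt m\le K\sqrt L$ and $\log(m+1)\le\log L+K$. $\Box$

### Proof of Theorem 3.3

Bisection uses at most $\lceil\log_2(J+1)\rceil\le\log_2J+1$ questions. Condition on $j_0$, fix a threshold index $i$, and put $d_i=1+|i-j_0|$. Until part (d), a path means a sequence of responses in Step 3.

**(a) Paths not locked on $i$.** For a path $\mathbf b$ of length $t$, let
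$$Q(\mathbf b)=\prod_{l\le t}y_{b_l},\qquad W_i(\mathbf b)=W(\pi_i(\mathbf b)).$$
A question with center $v$ has offset $z_*+(u_i-v)+\xi$ from $u_i$, where $K_1|\xi|\le c_0$. Multiply (3) along the path, and recall that $\omega_i$ starts at $d_i^{-2}$. This gives
$$W_i(\mathbf b)\le e^{-(C-c_0)t}\,Q(\mathbf b)\,d_i^{2\alpha}\,\omega_i(\mathbf b)^\alpha.\tag{9}$$

If the weights are not locked on $i$, then $\omega_i^\alpha\le r_0^{-\beta}\Psi$. Indeed, if there is no lock, then $r>r_0$ and $\omega_i\le\Omega$. If the lock is on another index, then $\omega_i\le r\Omega$ and $r^\alpha\le r^\beta$.

Initially $\Psi\le3^\alpha$, so Lemma 3.2 gives $\sum_{|\mathbf b|=t}Q(\mathbf b)\Psi(\omega(\mathbf b))\le3^\alpha e^{-2c_0t}$. Together with (9), this yields
$$\sum_{\substack{|\mathbf b|=t\\ \omega(\mathbf b)\text{ not locked on }i}}W_i(\mathbf b)\le Kd_i^{2\alpha}e^{-(C+c_0)t}.\tag{10}$$

**(b) The risk at threshold $i$.** Let
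$$S_i=\sum_{|\mathbf b|=m}\min\big(\pi_{i,-}(\mathbf b),\pi_{i,+}(\mathbf b)\big).$$
Classify each path by the last question $t$ that was not asked while locked on $i$. Put $t=0$ if there is no such question.

Fix a prefix of length $t$. Its continuations that stay locked on $i$ are leaves of an optimal tree for $R^Z_{m-t}$. By Proposition 2.4, they contribute at most
$$K(m-t+1)^{-\bar q/2}e^{-(m-t)C}\,W_i(\text{prefix}).$$
For $t\ge1$, sum over the $t$-th response using $w_0+w_1\le1$, and apply (10) at time $t-1$. For $t=0$, the prefix has $W_i=1$. Thus
$$S_i\le Kd_i^{2\alpha}e^{-mC}\sum_{t=0}^me^{-c_0t}(m-t+1)^{-\bar q/2}\le Kd_i^{2\alpha}(m+1)^{-\bar q/2}e^{-mC}.\tag{11}$$
The last step uses $(m-t+1)(t+1)\ge m+1$.

**(c) An arbitrary ability.** On every path, the log-likelihood is concave in the ability. Hence $\pi_{i,+}/\pi_{i,-}$ is nonincreasing in $i$, and $\hat g\ge i$ holds exactly when $\pi_{i,+}\ge\pi_{i,-}$.

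Let $i$ be the smallest index with $p\le u_i-\epsilon$, if there is one. An upward error at $p$ is the event $\hat g\ge i$. On this event, concavity shows that the likelihood at $p$ is at most $\pi_{i,-}=\min(\pi_{i,-},\pi_{i,+})$. The conditional probability of the event is therefore at most $S_i$.

Downward errors are bounded in the same way, using the largest $i$ with $p\ge u_i+\epsilon$. Both indices satisfy $|i-g(p)|\le2$.

**(d) Averaging over the bisection.** The outcome $j_0=j>g(p)$ requires a correct answer at level $u_j-z_*$. The outcome $j_0=j<g(p)$ requires a wrong answer at level $u_{j+1}-z_*$. Each of these levels is asked at most once. The spacing of the thresholds and the exponential tails of $F$ give
$$P_p(j_0=j)\le Ke^{-|j-g(p)|/K}.$$
Hence $E_pd_i^{2\alpha}\le K$ for the two indices in (c). The error bound now follows from (11).

Finally, take $m=\lceil(L-\frac{\bar q}2\log L)/C+K'\rceil$. For a large constant $K'$ we have $m\ge L/(2C)$, and the error is at most $Ke^{-CK'}\delta\le\delta$. $\Box$

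### Proof of Proposition 4.1

Let $\psi(z)=\log(1+e^z)$. Then
$$c(\lambda,z)=\lambda\psi(z-\epsilon)+(1-\lambda)\psi(z+\epsilon)-\psi\big(z+(1-2\lambda)\epsilon\big)=\int_{-\epsilon}^{\epsilon}k_\lambda(t)\psi''(z+t)\,dt.$$
Here $k_\lambda$ is the tent function that vanishes at $\pm\epsilon$ and has height $2\epsilon\lambda(1-\lambda)$ at $(1-2\lambda)\epsilon$.

The set where $k_\lambda$ exceeds a fraction $\zeta$ of its height is an interval of length $2\epsilon(1-\zeta)$. The function $\psi''$ is even and strictly decreasing on $[0,\infty)$. Its integral over an interval of given length is therefore largest exactly when the interval is centered at $0$. Integrating over $\zeta$ gives
$$c(\lambda,z)\le4\lambda(1-\lambda)\,c(\tfrac12,0),$$
and shows that $(\frac12,0)$ is the unique maximizer.

At that point $c=\log\cosh(\epsilon/2)$, and
$$c_{\lambda\lambda}=-\epsilon^2,\qquad c_{zz}=-\tfrac14\tanh^2(\epsilon/2),\qquad c_{\lambda z}=\epsilon/2-\tanh(\epsilon/2).$$
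Thus $c_{\lambda z}^2/(c_{\lambda\lambda}c_{zz})=(\coth(\epsilon/2)-2/\epsilon)^2$, which lies in $(0,1)$. $\Box$

### Proof of Theorem 4.2

Suppose that a question with loading $a$ has success probability $y$ at ability $v$. The probability of response $I$ at ability $p$ is then
$$y^I(1-y)^{1-I}\exp\big((I-y)\,a\cdot(p-v)-\mathrm{kl}_y(a\cdot(p-v))\big).\tag{12}$$

**(a)** Let $Q$ make the responses $I_{tj}$ independent Bernoulli$(y_j)$ variables. By (12), every response path $\mathbf b$ satisfies
$$P_p(\mathbf b)=Q(\mathbf b)\exp\Big(k\sum_tG_t\cdot(p-v_t)-k\sum_tD_\mu(p-v_t)\Big).$$
Projection does not increase the distance to $p$, and $\|G_t\|\le1$. Hence
$$\|p-v_{t+1}\|^2\le\|p-v_t\|^2-2\bar pM^{-1/2}G_t\cdot(p-v_t)+\bar p^2/M.$$
Summing gives $\sum_tG_t\cdot(p-v_t)\le\bar p\sqrt M$. Convexity gives $k\sum_tD_\mu(p-v_t)\ge nD_\mu(p-\bar v)$. Therefore
$$P_p(\mathbf b)\,e^{nD_\mu(p-\bar v)}\le Q(\mathbf b)\,e^{\bar p\sqrt{kn}}.$$
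Summing over $\mathbf b$ proves (a).

**(b), achievability.** Fix $\mu$, $s$ and $\zeta>0$. The map $(\mu,v)\mapsto D_\mu(v)$ is jointly continuous when measures carry the weak topology. We can therefore choose an empirical measure $\mu'$ on $\mathcal A\times(0,1)$ with $|D_{\mu'}-D_\mu|\le\zeta$ on the ball of radius $2\bar p$.

Run the staircase for $\mu'$, leaving fewer than $k$ questions unused, and report $\hat p=\bar v+s$. An error means that $p-\bar v\notin s+B$. By (a) and Markov's inequality, the error exponent is at least $\inf_{v\notin s+B}D_\mu(v)-\zeta$.

**(b), converse.** Fix $\zeta>0$. For each $\mu$ and each $s\in-B$, there is a point $p\notin s+B$ with $D_\mu(p)<E(B)+\zeta$. We may take $\|p\|\le2r_B+1$: shrinking a longer vector to this length keeps it outside $s+B$ and does not increase $D_\mu$.

For fixed $p$, both conditions are open in $(\mu,s)$. By compactness, one finite set $\mathcal S$ of abilities supplies such a point for every $(\mu,s)$.

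Now take any procedure. Let $y_t$ be the success probability of its $t$-th question at ability $0$, and let $\hat\mu$ be the empirical measure of the pairs $(a_t,y_t)$. Under $P_0$, the vector $Y=\sum_t(I_t-y_t)a_t$ satisfies $E_0\|Y\|^2\le n/4$.

If the error probability at $0$ exceeds $1/4$, there is nothing to prove. Otherwise the event $\{\hat p\in-B,\ \|Y\|\le\sqrt n\}$ has $P_0$-probability at least $1/2$. On this event, some $p\in\mathcal S$ satisfies $p-\hat p\notin B$ and, by (12),
$$\frac{dP_p}{dP_0}=e^{p\cdot Y-nD_{\hat\mu}(p)}\ge e^{-\bar p\sqrt n-n(E(B)+\zeta)}.$$
Hence
$$\sum_{p\in\mathcal S}P_p(p-\hat p\notin B)\ge\tfrac12e^{-\bar p\sqrt n-n(E(B)+\zeta)}.$$
Let $n\to\infty$ and then $\zeta\to0$. $\Box$

### Proof of Proposition 4.3

Fix a small $\zeta>0$. Under a new law $Q$, let the candidate have ability $\theta_t=\zeta+\zeta^{3/2}$ for $t\le n/2$, and $\theta_t=-\zeta+\zeta^{3/2}$ afterwards. By Kolmogorov's maximal inequality, with $Q$-probability tending to one,
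$$\max_{t\le n}\Big|\sum_{j\le t}\big(I_j-\sigma(\theta_j-X_j)\big)\Big|\le n^{0.6}.$$

Work on this event. Uniformly for $t\ge n^{0.7}$, the derivative of the log-likelihood at $v$, divided by $t$, equals
$$\frac1t\sum_{j\le t}\big(\sigma(\theta_j-X_j)-\sigma(v-X_j)\big)+o(1).$$
The levels are bounded, so for large $n$ this is positive at $v=-3\zeta$ and negative at $v=3\zeta$. Hence $\hat p_t$ is its root, $|\hat p_t|\le3\zeta$, and $X_{t+1}=O(\zeta)$.

Expanding $\sigma$ at $0$ now gives, uniformly for $t\ge n^{0.8}$,
$$\hat p_t=\frac1t\sum_{j\le t}\theta_j+O(\zeta^2)+o(1).$$
In particular, $\hat p_n>0$ when $\zeta$ is small and $n$ is large. Since $\frac12+\int_{1/2}^1\frac{1-s}s\,ds=\log2$, we also have
$$\frac1n\sum_tX_t=\tau\zeta\log2+O(\zeta^{3/2})+o(1).$$

The Kullback–Leibler divergence of one response under $Q$ from its law under $P_{-\epsilon}$ is $k(\theta_t,X_t)$, where
$$k(\theta,x)=\psi(-\epsilon-x)-\psi(\theta-x)+(\theta+\epsilon)\sigma(\theta-x).$$
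We have $k(0,0)=C$ and $k_x(0,0)=\frac12(\tanh(\epsilon/2)-\epsilon/2)<0$. The average of the $\theta_t$ is $\zeta^{3/2}+o(1)$, and $k(\theta_t,X_t)$ is bounded on all paths. Therefore
$$\frac1n\mathrm{KL}(Q\|P_{-\epsilon})=C+k_x(0,0)\,\tau\zeta\log2+O(\zeta^{3/2})+o(1).$$
For small $\zeta$, the limit superior is strictly less than $C$.

Let $\mathcal E=\{\hat p_n\ge0\}$. Data processing gives
$$Q(\mathcal E)\log\frac1{P_{-\epsilon}(\mathcal E)}\le\mathrm{KL}(Q\|P_{-\epsilon})+\log2.$$
Since $Q(\mathcal E)\to1$, the proposition follows. $\Box$

## Appendix B: Supporting lemmas

### Proof of Lemma 3.1

Let $G_b(s)=\log\big(w_b(\lambda_*,z_*+s)/w_b(\lambda_*,z_*)\big)$. This function is monotone and bounded above. It satisfies $G_b(0)=0$, $G_b'(0)=a_b\ne0$ and $G_b''<0$.

Choose $T\ge\epsilon$ with $|a_b|T\ge1+\sup G_b$ for both $b$. Then choose $\nu_1\in(0,T^{-2}]$ with $G_b''\le-2\nu_1$ on $[-T,T]$. We claim that
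$$G_b(s)\le\bar G_b(s):=a_b\langle s\rangle-\nu_1\langle s\rangle^2\quad\text{for all }s.$$

- If $|s|\le T$, this is Taylor's theorem.
- If $|s|>T$ and $a_bs<0$, monotonicity gives $G_b(s)\le G_b(\langle s\rangle)\le\bar G_b(s)$.
- If $|s|>T$ and $a_bs>0$, then $\bar G_b(s)\ge|a_b|T-1\ge\sup G_b$.

The function $\bar G_b$ is bounded, and $|\bar G_b(s)|\le K|\langle s\rangle|$. Put $\nu=\eta\nu_1/2$. For small $\eta$, we have $\frac12\le\chi_b\le2$ and
$$e^{\eta\bar G_b}\le1+\eta\bar G_b+\eta^2\bar G_b^2\le\chi_b.$$

Let $K_1$ be a Lipschitz constant for both functions $\bar G_b$. Then $G_b(s+\xi)\le\bar G_b(s)+K_1|\xi|$. Since $w_b(\lambda_*,z_*)=e^{-C}y_b$, inequality (3) follows. $\Box$

### Proof of Lemma 3.2

If $J=1$, then $\Psi=0$ identically. Assume $J\ge2$, so that $r>0$. Choose $\beta\in(0,1/2]$ with $(1-\kappa r_0)r_0^{-\beta}<1$.

**No lock.** The choice of $v$ cancels the linear term in the update. For either response, the new total weight is
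$$\Omega^b=\Omega-\nu\sum_j\omega_j\langle u_j-v\rangle^2.$$
At most one threshold is at distance less than $\epsilon$ from $v$, so $\Omega^b\le(1-\kappa r)\Omega$. Since $r>r_0$,
$$\Psi(\omega^b)\le(\Omega^b)^\alpha\le(1-\kappa r_0)\,r_0^{-\beta}\,\Psi(\omega).$$

**Lock on $i$.** The weight $\omega_i$ does not change. The total of the other weights is multiplied by a factor $m_b\in[\frac12,2]$. Because $\sum_by_b\chi_b(s)=1-\nu\langle s\rangle^2$, these factors satisfy $\sum_by_bm_b\le1-\kappa$.

Put $X_b=\Omega^b/\Omega=1+r(m_b-1)$. Writing $\Psi=\Omega^{\alpha-\beta}(\Omega-\max_j\omega_j)^\beta$, we get
$$\Psi(\omega^b)\le X_b^{\alpha-\beta}m_b^\beta\,\Psi(\omega).$$
Since $2\alpha r\le\kappa\le\frac12$ and $|m_b-1|\le1$,
$$\sum_by_bX_b^{2\alpha}\le\sum_by_be^{2\alpha r(m_b-1)}\le1-2\alpha r\kappa+4\alpha^2r^2\le1.$$
All lower positive moments of $X_b$ are then at most $1$ as well. As $(\alpha-\beta)/(1-\beta)\le2\alpha$, Hölder's inequality gives
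$$\sum_by_bX_b^{\alpha-\beta}m_b^\beta\le\Big(\sum_by_bX_b^{\frac{\alpha-\beta}{1-\beta}}\Big)^{1-\beta}\Big(\sum_by_bm_b\Big)^\beta\le(1-\kappa)^\beta.$$

The lemma follows with $e^{-2c_0}=\max\{(1-\kappa r_0)r_0^{-\beta},\ (1-\kappa)^\beta\}$. $\Box$

## References

[1] R. R. Bahadur. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22, 1960.

[2] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31, 1960.

[3] J. Bartroff, M. Finkelman and T. L. Lai. Modern sequential analysis and its applications to computerized adaptive testing. *Psychometrika*, 73, 2008.

[4] A. Bassamboo, V. Deep, S. Juneja and A. Zeevi. Discriminative learning via adaptive questioning. arXiv:2004.05442, 2020.

[5] E. R. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

[6] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii*, 10(3), 1974.

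[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] H.-H. Chang and Z. Ying. Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. *Annals of Statistics*, 37, 2009.

[9] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

[10] J. Cheshire, P. Ménard and A. Carpentier. Problem dependent view on structured thresholding bandit problems. *ICML*, 2021.

[11] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

[12] W. J. Dixon and A. M. Mood. A method for obtaining and analyzing sensitivity data. *Journal of the American Statistical Association*, 43, 1948.

[13] L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

[14] M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory*, 55, 2009.

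[15] P. J. Huber. Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10, 1968.

[16] R. M. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

[17] J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.

[18] S. Nitinawarat, G. K. Atia and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58, 2013.

[19] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
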